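# Isoperimetry for the Logarithmic REM: Convexity, Freezing and the Mean Minimum of the Gaussian Free Field along Closed Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask along which closed curve of a given length the two-dimensional Gaussian Free Field has the deepest minimum on average. Among $C^1$ Jordan curves the answer is the circle. If the field is smoothed at scale $1/M$ and sampled at $M$ equally spaced points, then as $M\to\infty$ the mean minimum along the curve exceeds that along the circle by at least an absolute constant times the isoperimetric deficit. The proof rests on a *convexity principle*: for $\beta\le1$, the mean free energy of the smoothed field on any finite Euclidean configuration is a convex function of the squared distances. The threshold $\beta=1$ is sharp and coincides with the freezing point of a curve. Along curves, convexity is recovered asymptotically throughout the glass phase. For the continuum model with $\beta<1$ we show, with an explicit remainder, that the Fyodorov–Bouchaud moments are extremal at all real orders $1-\beta^{-2}\le n<\beta^{-2}$. For $C^3$ curves this extends to $\beta=1$.

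## 1. Introduction

The minimum of the two-dimensional Gaussian Free Field (2dGFF) along a planar curve is a basic extreme value problem with logarithmic correlations. It is the extreme value of a $1/f$ noise, and the ground state of a Random Energy Model (REM) which freezes at inverse temperature $\beta_c=1$ [1, 2]. The partition function of that model is the length of the curve in Liouville quantum gravity. With $M$ sampling points, the leading terms $-2\ln M+\frac32\ln\ln M$ of the minimum are the same for all smooth curves. The shape enters at order one.

Three kinds of results are available at that order. (i) For large classes of log-correlated fields the recentred minimum is tight [3] and converges to a randomly shifted Gumbel law [4, 5]. (ii) For the unit circle, Fyodorov and Bouchaud (FB) [6] predicted that the normalized partition function satisfies
$$\mathbb E\,z^n=\Gamma(1-n\beta^2),\tag{1}$$
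which was proved in [7, 8]. (iii) Fyodorov, Le Doussal and Rosso [1] solved the interval, and their formula was proved in [9]. Circles inside a Dirichlet disk were treated by replicas in [10]. Models built on other planar curves were proposed in [1], but no closed formula is known for them.

Our aim is to compare curves without solving them. We ask a question which, to our knowledge, has not been raised: *among closed curves of a given length, along which one is the mean minimum deepest?*

For open curves the question is easy. Straightening an arc increases all distances, so the interval wins by the Sudakov–Fernique inequality. For closed curves neither that inequality nor Kahane's [11] applies, since an ellipse has some chords longer and some shorter than those of the circle. The circle is known to maximize *averages* of chords [12], and this settles isoperimetric problems for knot energies and leaky wires [13, 14]. By Jensen's inequality it also settles the positive integer moments of $z$, which are Coulomb gas integrals (see [15] for the repulsive gas on a curve). But an inequality between integer moments cannot be continued to the replica limit $n\to0$.

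The missing step is supplied by a convexity property, obtained by differentiating the Gaussian interpolation of [11] twice along a path on which squared distances are linear. Consider a $C^1$ Jordan curve of length $2\pi$ enclosing an area $A$, and the field smoothed at scale $1/M$. We prove that
$$\liminf_{M\to\infty}\Big(\mathbb E V_{\min}^{\rm curve}-\mathbb E V_{\min}^{\rm circle}\Big)\ \ge\ c\,\Delta,\qquad \Delta=1-\frac A\pi,\tag{2}$$
with an absolute constant $c>0$. No freezing hypothesis is needed. Related in spirit are the concavity of spin glass free energies in $\beta^2$ [16] and the recent extremal theorem for the regular simplex [17]. Neither compares curves.

Section 2 defines the models and Section 3 proves the convexity principle. Section 4 treats the moments at and above the critical temperature, and Section 5 treats the glass phase and the minimum. The geometric and low temperature estimates are in the appendices.

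## 2. Model and moments

### 2.1 Discrete model

Let $V$ be the centred Gaussian field on $\mathbb R^d$, defined up to an additive constant, with
$$\mathbb E\,(V(x)-V(x'))^2=2\ln\Big(1+\frac{|x-x'|^2}{\epsilon^2}\Big)=2\int_0^\infty\big(1-e^{-s|x-x'|^2}\big)e^{-s\epsilon^2}\frac{ds}s .\tag{3}$$
The second expression shows that $V$ exists in every dimension. For $d=2$ it is the 2dGFF of covariance $-2\ln|x-x'|$, cut off at scale $\epsilon$. Given points $x_1,\dots,x_M$, set $V_j=V(x_j)$, $T=1/\beta$ and
$$F(\beta)=-T\,\mathbb E\ln\sum_{j}e^{-\beta V_j},\qquad F(\infty)=\mathbb E\min_jV_j .$$
These quantities do not depend on how the zero mode is fixed. They are functions of the matrix $K_{ij}=|x_i-x_j|^2$. If the dimension is left free, such matrices form a convex cone: $(1-t)K+tK'$ is realized by the points $(\sqrt{1-t}\,x_j,\sqrt t\,x_j')$.

### 2.2 Curves and chords

Throughout, $\mathcal C$ is a planar $C^1$ Jordan curve of length $2\pi$, with arclength parametrization $\zeta(\theta)$. Its deficit $\Delta$, defined in (2), is nonnegative and vanishes only for the circle. The symbol $\circ$ refers to the unit circle. Put
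$$K(\theta,\theta')=|\zeta(\theta)-\zeta(\theta')|^2,\qquad K^\circ(\theta,\theta')=|e^{i\theta}-e^{i\theta'}|^2,$$
and for $0\le t\le1$,
$$K^t=(1-t)K^\circ+tK,\qquad \mathcal D^t=-\partial_t\ln K^t=\frac{K^\circ-K}{K^t}.\tag{4}$$
Then $K^t$ is the squared distance along a unit speed curve in $\mathbb R^4$. The ratio $K/K^\circ$ is continuous and positive on the torus, and equals $1$ on the diagonal. Hence $\mathcal D^t$ is continuous and vanishes on the diagonal.

We use two chord inequalities, both proved in Appendix A. The first is Lükő's [12]. For any closed polygon in $\mathbb R^d$,
$$\sum_j|x_{j+l}-x_j|^2\le\frac{\sin^2(\pi l/M)}{\sin^2(\pi/M)}\sum_j|x_{j+1}-x_j|^2.\tag{5}$$
The second is its continuum version with a remainder. For every $u$,
$$\int_0^{2\pi}\mathcal D^0(\theta,\theta+u)\,\frac{d\theta}{2\pi}\ \ge\ \frac{\Delta}{45}\,|1-e^{iu}|^2.\tag{6}$$

### 2.3 Continuum model and the circular case

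The logarithmic capacity of $\mathcal C$ is at most its length divided by $2\pi$, that is, at most $1$. Therefore $-\ln K$ is a covariance. Let $V_\epsilon$ be the corresponding field, convolved in $\theta$ with a smooth nonnegative mollifier of width $\epsilon$. For $\beta<1$ set, as in [1],
$$Z=\lim_{\epsilon\to0}\int_0^{2\pi}e^{-\beta V_\epsilon-\frac{\beta^2}2\mathbb EV_\epsilon^2}\,\frac{d\theta}{2\pi},\qquad z=\Gamma(1-\beta^2)Z=e^{-\beta f}.$$

We use two standard facts on multiplicative chaos. First, the approximating measures converge weakly in probability, and every moment of their mass of real order $n<\beta^{-2}$ is bounded uniformly in $\epsilon$ [18, Ch. 3]. Second, if $\mathcal C$ is $C^3$, then $z$ converges in probability as $\beta\uparrow1$ to a multiple of the critical chaos mass [19, Sec. 3]. This limit defines $z$ at $\beta=1$.

For the circle with $\beta<1$, formula (1) holds for all $n<\beta^{-2}$ [7]. Let $\langle\cdot\rangle$ denote the average over independent replicas drawn from the Gibbs measure, and let $Y=1-|\langle e^{i\theta}\rangle|^2$. The main theorem of [8] implies that $Y$ has the law ${\rm Beta}(\beta^{-2},1)$ and that $YZ_\circ$ is independent of $Y$. Since $\langle K^\circ(\theta_1,\theta_2)\rangle=2Y$, we get
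$$\mathbb E\big[Z_\circ^n\langle K^\circ(\theta_1,\theta_2)\rangle\big]=2\,\frac{1-n\beta^2}{1+\beta^2-n\beta^2}\;\mathbb EZ_\circ^n .\tag{7}$$
At $n=0$ this is the Edwards–Anderson parameter found in [20].

## 3. Convexity in the squared distances

### 3.1 The second derivative of the moments

Let $C(t)$ be a twice continuously differentiable path of $M\times M$ covariance matrices, and let $V$ be centred Gaussian with covariance $C(t)$. For fixed weights $w_i>0$ put
$$m_i=w_ie^{-\beta V_i-\beta^2C_{ii}/2},\qquad Z=\sum_im_i .$$
Replicas $i_1,i_2,\dots$ are drawn from the weights $m_i/Z$. We write $D=\dot C$, abbreviate $D_{i_1i_2}$ to $D_{12}$, and define
$$S_2=\langle D_{12}^2\rangle,\qquad S_3=\langle D_{12}D_{13}\rangle,\qquad S_4=\langle D_{12}D_{34}\rangle .$$
Then
$$S_4\ge0,\qquad S_3-S_4\ge0,\qquad S_2-2S_3+S_4\ge0.\tag{8}$$
Indeed, let $a(i)$ be the Gibbs average of $D_{ij}$ over $j$, and let $\bar a=\langle a\rangle$. The three quantities are $\bar a^2$, the variance of $a$, and $\langle(D_{12}-a(i_1)-a(i_2)+\bar a)^2\rangle$. This is Hoeffding's decomposition, and it holds for independent samples from any probability measure.

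Let $\varphi_n(x)=x^n/(n(n-1))$ for $n\ne0,1$, and $\varphi_0(x)=-\ln x$. In both cases $\varphi_n''(x)=x^{n-2}$.

**Lemma 1.** *The function $\Phi(t)=\mathbb E\varphi_n(Z)$ satisfies*
$$\Phi'=\frac{\beta^2}2\,\mathbb E\big[Z^n\langle D_{12}\rangle\big],\tag{9}$$
$$\Phi''=\frac{\beta^2}2\,\mathbb E\Big[Z^n\Big(\langle\ddot C_{12}\rangle+\beta^2\big(S_2+2(n-2)S_3+\tfrac12(n-2)(n-3)S_4\big)\Big)\Big].\tag{10}$$
*If $\ddot C_{ij}\ge\dot C_{ij}^2$ for all $i,j$, and $\beta^2(1-n)\le1$, then $\Phi$ is convex.*

*Proof.* Gaussian integration by parts gives
$$\frac d{dt}\mathbb EH(m)=\frac{\beta^2}2\,\mathbb E\sum_{ij}D_{ij}\,m_im_j\,\partial_i\partial_jH(m)$$
for smooth $H$ whose derivatives grow at most exponentially in $V$. Taking $H=\varphi_n(Z)$ yields (9).

Next take $H=Z^{n-2}\sum_{kl}D_{kl}m_km_l$. Its explicit dependence on $t$ produces the term $\langle\ddot C_{12}\rangle$. The other terms of (10) come from
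$$\partial_i\partial_jH=2Z^{n-2}D_{ij}+2(n-2)Z^{n-3}\big((Dm)_i+(Dm)_j\big)+(n-2)(n-3)Z^{n-4}\sum_{kl}D_{kl}m_km_l .$$

If $\ddot C_{ij}\ge D_{ij}^2$, then $\langle\ddot C_{12}\rangle\ge S_2$. The factor multiplying $Z^n$ in (10) is then at least
$$(1+\beta^2)(S_2-2S_3+S_4)+2\big(1-\beta^2(1-n)\big)(S_3-S_4)+\big(1-\tfrac12\beta^2n(1-n)\big)S_4 .$$
When $\beta^2(1-n)\le1$ all three coefficients are nonnegative, and (8) concludes the proof. ∎

### 3.2 The mean free energy and polygons

**Theorem 1.** *Let $\epsilon>0$.*

*(i) For $0<\beta\le1$ and every $M$, $F(\beta)$ is a convex function of the matrix of squared distances.*

*(ii) For $0<\beta\le1$ and $M\ge3$, among closed polygons in any dimension with $M$ sides of length at most $\ell$, the regular planar polygon of side $\ell$ minimizes $F(\beta)$.*

*(iii) For each $\beta>1$, the convexity in (i) fails for all large even $M$.*

*Proof.* (i) Let $K(t)$ be a segment in the cone, and put $C_{ij}=-\ln(\epsilon^2+K_{ij}(t))$. Then $\ddot C_{ij}=\dot C_{ij}^2$, and the diagonal of $C$ is constant.

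By (3), $C$ is positive semi-definite on vectors of sum zero. So for $\tau>0$ and large $\sigma$, the matrix $C_{ij}+\tau\delta_{ij}+\sigma$ is a covariance along the whole segment. Apply Lemma 1 with $n=0$ and $w_i=1$. The right-hand sides of (9) and (10) involve only increments of the field, so $\sigma$ drops out. Letting $\tau\to0$ gives, for every $\beta<\infty$,
$$F'=\frac\beta2\,\mathbb E\langle D_{12}\rangle,\qquad F''=\frac\beta2\,\mathbb E\big[S_2+\beta^2(S_2-4S_3+3S_4)\big],\tag{11}$$
where primes denote derivatives in $t$. By the lemma, $F''\ge0$ when $\beta\le1$.

(ii) Interpolate from the regular polygon at $t=0$ to the given one at $t=1$. By (i), the difference of their free energies is at least
$$F'(0)=\frac\beta2\sum_{ij}p_{ij}\,\frac{K_{ij}(0)-K_{ij}(1)}{\epsilon^2+K_{ij}(0)},$$
where $p_{ij}\ge0$ is the averaged law of two replicas at $t=0$. Both $p_{ij}$ and $K_{ij}(0)$ depend only on $j-i$ modulo $M$. For each value of $j-i$, the sum over $i$ is nonnegative by (5).

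(iii) Take mutually orthogonal vectors with $|x_i|^2=1+ts_i$, where half of the $s_i$ equal $1$ and half equal $-1$. At $t=0$ the $V_i$ are i.i.d. up to a common shift, with a variance independent of $M$. Moreover $D_{ij}=-\kappa(s_i+s_j)$ for $i\ne j$, with $\kappa=(2+\epsilon^2)^{-1}$. By the law of large numbers $(S_2,S_3,S_4)\to(2\kappa^2,\kappa^2,0)$ as $M\to\infty$. Hence $F''(0)\to\beta\kappa^2(1-\beta^2)<0$. ∎

## 4. High temperature phase and the critical point

**Theorem 2.** *Let $\mathcal C$ be a $C^1$ Jordan curve of length $2\pi$, and let $0<\beta<1$. For all real $n\neq 0,1$ with $1-\beta^{-2}\le n<\beta^{-2}$,*
$$\frac1{n(n-1)}\left(\frac{\mathbb E\,z^n}{\Gamma(1-n\beta^2)}-1\right)\ \ge\ \frac{\beta^2(1-n\beta^2)}{1+\beta^2-n\beta^2}\;\frac\Delta{45}.\tag{12}$$
*Moreover, with $\gamma_E$ Euler's constant,*
$$\mathbb Ef\ \ge\ -\gamma_E\beta+\frac{\Delta}{45(\beta+\beta^{-1})}.\tag{13}$$
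*If $\mathcal C$ is $C^3$, both statements also hold at $\beta=1$. The circle gives equality.*

*Proof.* We first check that $\sigma-\ln K^t$ is a covariance for an absolute constant $\sigma$, by an argument from [21]. The function $\ln_+(\pi/|u|)$ is positive definite on $\mathbb R$ by Pólya's criterion. For $x\in\mathbb R^4$ with $|x|\le\pi$, the average of $\ln_+(\pi/|x\cdot e|)$ over unit vectors $e$ equals $-\ln|x|$ plus a constant. Since $K^t\le\pi^2$, the claim follows.

Let $C(t)$ be $\sigma-\ln K^t$ mollified in both variables. Then $\dot C$ and $\ddot C$ are the mollifications of $\mathcal D^t$ and $(\mathcal D^t)^2$. Jensen's inequality gives $\ddot C\ge\dot C^2$ pointwise. Lemma 1, applied on a uniform grid with $w_i=1/M$, therefore yields $\Phi(1)-\Phi(0)\ge\Phi'(0)$.

Let $M\to\infty$. This is justified by dominated convergence, since the mollified fields are smooth and their suprema have Gaussian tails. Then let $\epsilon\to0$, using the moment bounds of Section 2.3 and the continuity of $\mathcal D^0$. The constant $\sigma$ multiplies $Z$ by an independent lognormal factor, whose $n$-th moment cancels from the two sides. We obtain
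$$\frac{\mathbb EZ^n-\mathbb EZ_\circ^n}{n(n-1)}\ \ge\ \frac{\beta^2}2\,\mathbb E\big[Z_\circ^n\langle\mathcal D^0(\theta_1,\theta_2)\rangle\big].$$

The right-hand side is computed in the circular model, which is rotation invariant. We may therefore replace $\mathcal D^0$ by its average over rotations, which is at least $\Delta K^\circ/45$ by (6). Inserting (7) and (1) gives (12). Letting $n\to0$ gives (13).

For $0<n<1$, inequality (12) is an upper bound on $\mathbb Ez^n$. It passes to the limit $\beta\uparrow1$ by Fatou's lemma. Finally $\mathbb E\ln z\le n^{-1}\ln\mathbb Ez^n$, and letting $n\downarrow0$ gives (13) at $\beta=1$. ∎

Recall the generating function $g_\beta(y)=\mathbb E\exp(-e^{\beta y}z)$ of [1]. The variable $y$ with density $-g_\beta'$ has mean $\mathbb Ef-\gamma_ET$. Thus (13) takes the self-dual form
$$\mathbb Ey\ \ge\ -\gamma_EQ+\frac{\Delta}{45\,Q},\qquad Q=\beta+\beta^{-1}.\tag{14}$$

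## 5. Glass phase and the minimum

We now take $\epsilon=1/M$ and $x_j=\zeta(\theta_j)$ with $\theta_j=2\pi j/M$. The resulting mean free energy is denoted $F_M^{\mathcal C}(\beta)$.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every $C^1$ Jordan curve $\mathcal C$ of length $2\pi$,*
$$\liminf_{M\to\infty}\big(F_M^{\mathcal C}(\beta)-F_M^\circ(\beta)\big)\ge0\quad\text{for all }0<\beta<\infty,$$
*and*
$$\liminf_{M\to\infty}\big(F_M^{\mathcal C}(\infty)-F_M^\circ(\infty)\big)\ge c\,\Delta .$$

By Theorem 1(iii), the proof has to use more than Euclidean geometry. We show that along a curve $F''$ freezes: for every $\beta>1$ it asymptotically takes the form that it has at $\beta=1$.

### 5.1 Log-correlated vectors

In this section and in Appendix B we replace $V$ by $-V$, so that the Gibbs weights are proportional to $e^{\beta V_i}$. Let $d(i,j)$ be the distance on the cycle $\mathbb Z_M$, and put
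$$L=\ln M,\qquad q(i,j)=1-\frac{\ln(1+d(i,j))}L\in[0,1].$$
We say that a centred Gaussian vector is *of class $b$* if $|{\rm Cov}(V_i,V_j)-2Lq(i,j)|\le b$ for all $i,j$.

Along the path (4), the variance (3) equals $4\ln(1+d(i,j))+O(1)$. After subtracting its empirical mean, the sampled field is therefore of class $b$, with $b$ depending only on $\mathcal C$.

Our one input from extreme value theory is [3, Theorem 1.1]. Let $(Y^x)_{x\in[0,1]}$ be centred Gaussian, with
$$\big|{\rm Cov}(Y^x,Y^y)+\ln\max(\varepsilon,|x-y|)\big|\le C_Y,$$
and with $\mathbb E(Y^x-Y^y)^2\le C_Y|x-y|/\varepsilon$ whenever $|x-y|\le\varepsilon$. The theorem states that, for small $\varepsilon$, the deviation of $\max Y$ from $\sqrt2\ln\frac1\varepsilon-\frac3{2\sqrt2}\ln\ln\frac1\varepsilon$ has exponential tails, with constants depending only on $C_Y$.

Apply this to the linear interpolation of $V/\sqrt2$ on an arc $J$ containing between $M/10$ and $M/2$ points. For $V$ of class $b$ and large $M$ we get
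$$\mathbb P\big(|\max_JV-a_M|\ge u\big)\le C_be^{-c_bu},\qquad a_M=2L-\tfrac32\ln L.\tag{15}$$
Covering the cycle by eight such arcs gives the same bound for $J=\mathbb Z_M$. In Appendix B we deduce the following.

**Lemma 2.** *(a) There are constants $\beta_b$ and $C_b$ such that, for $V$ of class $b$, large $M$ and $\beta\ge\beta_b$,*
$$0\le T\,\mathbb E\ln\sum_ie^{\beta V_i}-\mathbb E\max V\le C_bT.$$
*(b) There are absolute constants $c_0>0$ and $\beta_0$ such that, in the circular model, for $\beta\ge\beta_0$,*
$$\liminf_{M\to\infty}\beta\,\mathbb E\langle K^\circ_{12}\rangle\ge c_0 .$$

### 5.2 Replica identities

Let $\chi_{kl}$ be the indicator of the event $q(i_k,i_l)\ge\frac12$, and write $k\sim l$ when it occurs. The next lemma contains identities of Ghirlanda–Guerra type [22]. For particular log-correlated fields they, and the concentration of the overlap on $\{0,1\}$, are due to Arguin and Zindy [23]. We include a short proof for our class.

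**Lemma 3.** *Fix $\beta>1$ and $r\ge1$, and let $V$ be of class $b$. With $\mathbb E\langle\cdot\rangle$-probability tending to one as $M\to\infty$, $\sim$ is an equivalence relation on the first $r+1$ replicas. Uniformly over deterministic functions $h(i_1,\dots,i_r)$ with $|h|\le1$,*
$$r\,\mathbb E\langle h\,\chi_{1,r+1}\rangle=\mathbb E\Big\langle h\Big(1-T+\sum_{l=2}^r\chi_{1l}\Big)\Big\rangle+o(1).\tag{16}$$

*Proof.* Let $\eta\in\{\frac12,1\}$, and let $U_i$ be the average of $V_j$ over $d(i,j)<M^{1-\eta}$. Then
$${\rm Cov}(U_i,V_j)=2L\,(q(i,j)\wedge\eta)+O(1),\qquad{\rm Var}\,U_i=2\eta L+O(1).$$

Since $\beta>1$, the Gibbs weight of $i$ is at most $e^{V_i-\max V}$. For $0<\lambda\le1$, two applications of Jensen's inequality and (15) give
$$\lambda\,\mathbb E\langle|U-2\eta L|\rangle\le\ln\sum_i\mathbb E\,e^{V_i+\lambda|U_i-2\eta L|}-\mathbb E\max V\le(2+\lambda^2)L-a_M+O(1).$$
Choosing $\lambda=L^{-1/2}$ shows that $\mathbb E\langle|U-2\eta L|\rangle=o(L)$.

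On the other hand, Gaussian integration by parts gives
$$\mathbb E\langle hU_{i_1}\rangle=\beta\,\mathbb E\Big\langle h\Big(\sum_{l=1}^r{\rm Cov}(U_{i_1},V_{i_l})-r\,{\rm Cov}(U_{i_1},V_{i_{r+1}})\Big)\Big\rangle .$$
Dividing by $2\beta L$ we find
$$r\,\mathbb E\langle h\,(q_{1,r+1}\wedge\eta)\rangle=\mathbb E\Big\langle h\Big((1-T)\eta+\sum_{l=2}^rq_{1l}\wedge\eta\Big)\Big\rangle+o(1).\tag{17}$$

With $r=1$ and $h=1$ this reads $\mathbb E\langle q_{12}\wedge\eta\rangle\to(1-T)\eta$. Since $|q_{12}-\chi_{12}|=2(q_{12}\wedge\frac12)-q_{12}$, it follows that $\mathbb E\langle|q_{12}-\chi_{12}|\rangle\to0$. Now (16) is (17) with $\eta=1$.

Finally, with probability tending to one, every overlap that is at least $\frac12$ is at least $\frac34$. Transitivity then follows from the triangle inequality, in the form $q_{13}\ge\min(q_{12},q_{23})-L^{-1}\ln2$. ∎

### 5.3 Freezing of the second derivative

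Let $F(t)$ be the mean free energy of the configuration with squared distances $K^t(\theta_i,\theta_j)$.

**Lemma 4.** *For fixed $\beta>1$ and $t\in[0,1]$, we have $\liminf_{M\to\infty}F''(t)\ge0$.*

*Proof.* In (11) we have $D=\mathcal D^tK^t/(\epsilon^2+K^t)$. This converges uniformly to $\mathcal D^t$, because $\mathcal D^t$ is continuous and vanishes on the diagonal. Equivalent replicas are within an angle $2\pi/\sqrt M$ of each other. Up to uniform errors $o(1)$, it follows that $D_{12}=0$ when $1\sim2$, and that $D_{13}=D_{12}$ when $2\sim3$.

Let $I_r$ be the indicator that the first $r$ replicas are pairwise inequivalent. By (16) and symmetry, for $l\le r$ and bounded $h(i_1,\dots,i_r)$,
$$\mathbb E\langle hI_r\chi_{l,r+1}\rangle=\frac{1-T}r\,\mathbb E\langle hI_r\rangle+o(1).\tag{18}$$
When $\sim$ is transitive, $I_{r+1}=I_r(1-\sum_{l\le r}\chi_{l,r+1})$. Hence
$$\mathbb E\langle hI_{r+1}\rangle=T\,\mathbb E\langle hI_r\rangle+o(1).\tag{19}$$

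Consider the positive symmetric measures on the $r$-dimensional torus defined by
$$\mu_r(h)=T^{1-r}\,\mathbb E\big\langle h(\theta_{i_1},\dots,\theta_{i_r})\,I_r\big\rangle .$$
Pass to a subsequence which realizes the $\liminf$ and along which all the $\mu_r$ converge weakly. By (19), the limits form a consistent family of exchangeable probability measures. By de Finetti's theorem, they describe independent samples from a random probability measure $\nu$ on the circle. Let $\bar S_2,\bar S_3,\bar S_4$ be the expectations of $S_2,S_3,S_4$ computed with $\nu$ and the kernel $\mathcal D^t$. They satisfy (8).

Now sort the replicas into equivalence classes. We claim that
$$\begin{aligned}
\mathbb ES_2&\to T\bar S_2,\\
\mathbb ES_3&\to T^2\bar S_3+\frac{1-T}2\,T\bar S_2,\\
\mathbb ES_4&\to T^3\bar S_4+4\,\frac{1-T}3\,T^2\bar S_3+2\,\frac{(1-T)^2}6\,T\bar S_2 .
\end{aligned}$$
In each line the first term comes from pairwise inequivalent replicas. The other terms arise as follows.

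- In $S_3$ the only other pattern that contributes is $2\sim3\not\sim1$. It gives $\mathbb E\langle D_{12}^2I_2\chi_{23}\rangle$, to which (18) applies.
- In $S_4$ there are four patterns with exactly one equivalence between $\{1,2\}$ and $\{3,4\}$. Each gives $\mathbb E\langle D_{12}D_{13}I_3\chi_{14}\rangle$, to which (18) applies.
- In $S_4$ there are two patterns with two such equivalences. Each gives $\mathbb E\langle D_{12}^2I_2\chi_{13}\chi_{24}\rangle$. Identity (16) with $r=3$, based at replica $2$, replaces $\chi_{24}$ by $(1-T)/3$. Then (18) replaces $\chi_{13}$ by $(1-T)/2$.

Combining the three limits gives
$$\mathbb E(S_2-4S_3+3S_4)\to T^3(\bar S_2-4\bar S_3+3\bar S_4).$$
In (11) all powers of $\beta$ now cancel, and
$$F''(t)\to(\bar S_2-2\bar S_3+\bar S_4)+\tfrac12\bar S_4\ \ge0 .\qquad∎$$

### 5.4 Proof of Theorem 3

Fix $\beta<\infty$. Taylor's formula reads
$$F_M^{\mathcal C}(\beta)-F_M^\circ(\beta)=F'(0)+\int_0^1(1-t)F''(t)\,dt .$$
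By (11), $F''$ is bounded uniformly in $M$ and $t$. The integral therefore has a nonnegative $\liminf$. This follows from Theorem 1(i) if $\beta\le1$, and from Lemma 4 and Fatou's lemma if $\beta>1$.

At $t=0$ the averaged law of two replicas is invariant under rotations of the grid. In $F'(0)$ we may thus replace $D$ by its average over these rotations, which converges uniformly to the left-hand side of (6). Hence
$$\liminf_{M\to\infty}\big(F_M^{\mathcal C}(\beta)-F_M^\circ(\beta)\big)\ \ge\ \frac\Delta{90}\,\liminf_{M\to\infty}\beta\,\mathbb E\langle K_{12}^\circ\rangle\ \ge0 .$$

For large $\beta$, the middle term is at least $c_0\Delta/90$ by Lemma 2(b). By Lemma 2(a), replacing $\beta$ by $\infty$ on the left costs at most $2C_b/\beta$. Letting $\beta\to\infty$ proves the theorem with $c=c_0/90$. ∎

## 6. Conclusion

The two exactly solved logarithmic REMs are both geometric extremals. The interval has the deepest mean minimum among open curves of a given length, by a direct comparison. We have shown that the circle has this property, asymptotically in $M$, among $C^1$ Jordan curves.

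The exact solutions then put a number on the cost of closing a curve. At $\beta=1$ the unit interval has $\mathbb Ey=\frac72-2\gamma_E-\ln2\pi$ [1, 9]. Rescaling $\mathcal C$ to length one adds $\ln2\pi$ to $\mathbb Ey$. By (14), every $C^3$ Jordan curve of length one therefore has $\mathbb Ey$ larger than that of the interval by at least
$$2\ln2\pi-\tfrac72\approx0.176,$$
with equality only for the circle.

Three questions remain open here. We do not know whether the regular polygon is optimal at finite $M$ when $\beta>1$. Our convexity argument does not reach moments of order $n<1-\beta^{-2}$. Finally, we have compared means and moments, but not distribution functions. It is natural to conjecture that $g_1(y)\ge2e^{y/2}K_1(2e^{y/2})$ for every smooth closed curve of length $2\pi$ and every $y$, so that the FB law would be extremal in the stochastic order.

## Appendix A. Chord inequalities

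Both proofs use Hurwitz's Fourier method, as do [12–14].

**Proof of (5).** Put $\alpha=\pi/M$. By the discrete Parseval identity it suffices to show that
$$|\sin kl\alpha|\,\sin\alpha\le\sin k\alpha\,\sin l\alpha\qquad\text{for }1\le k,l\le M/2 .$$
Let $s(u)=\sin\min(u,\pi/2)$, so that $s(u)\ge|\sin u|$ for $u>0$. The function $x\mapsto\ln s(e^x)$ is concave, because $u\cot u$ decreases to $0$ on $(0,\pi/2]$. Hence $s(\alpha)s(kl\alpha)\le s(k\alpha)s(l\alpha)$, which gives the claim. ∎

**Proof of (6).** Write $\zeta=\sum c_ke^{ik\theta}$, so that $\sum k^2|c_k|^2=1$. Put $\delta=\sum_{|k|\ge2}k^2|c_k|^2$. With $x=u/2$, the left-hand side of (6) equals
$$\sum_{|k|\ge2}k^2|c_k|^2\Big(1-\frac{\sin^2kx}{k^2\sin^2x}\Big).$$
For $k=2$ and $k=3$ one checks directly that
$$|\sin kx|\le k|\sin x|\,\big(1-\tfrac89\sin^2x\big)^{1/2}.$$
The same bound holds for every $k\ge2$, since $k$ is a sum of twos and threes and $|\sin|$ is subadditive. So the left-hand side of (6) is at least $\frac29\delta\,|1-e^{iu}|^2$.

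It remains to prove that $\Delta\le10\delta$, and we may assume $\delta<1$. Let $p$ be the projection of $\zeta'$ on the frequencies $\pm1$, and let $\xi=2|c_1c_{-1}|/(1-\delta)\in[0,1]$. Since $|\zeta'|=1$,
$$1-\delta={\rm Re}\!\int\overline{\zeta'}\,p\,\frac{d\theta}{2\pi}\le\int|p|\,\frac{d\theta}{2\pi}=\sqrt{1-\delta}\int\sqrt{1+\xi\cos\theta}\,\frac{d\theta}{2\pi}\le\sqrt{1-\delta}\,\Big(1-\frac{\xi^2}{16}\Big).$$
Squaring gives $\xi^2\le\frac{256}{31}\delta$. Finally,
$$\frac A\pi=\Big|\sum_kk|c_k|^2\Big|\ge(1-\delta)\sqrt{1-\xi^2}-\frac\delta2\ge1-\frac32\delta-\xi^2\ge1-10\delta .\qquad∎$$

## Appendix B. Low temperature estimates

**Proof of Lemma 2(a).** The lower bound is clear. For the upper bound we count near-maxima by adding independent noise, an idea taken from [24]. Constants depend only on $b$.

For an integer $k\ge1$ let
$$\mathcal N_k=\#\{i:V_i>\max V-k\},\qquad N=\lceil e^{k+b}\rceil .$$
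Let $X$ be the centred Gaussian vector on $\mathbb Z_{MN}$ with covariance $2\ln_+\frac{MN}{1+2d(i,j)}$. It exists by Pólya's criterion and periodization, and it is of class $2\ln2$.

With independent standard Gaussians $g$ and $g_i$, put
$$\tilde V_i=V_i+\sqrt b\,g+s_ig_i,$$
where $s_i$ is chosen so that ${\rm Var}\,\tilde V_i=2\ln(MN)$. Then $s_i^2\ge2k$. For $i\ne j$,
$${\rm Cov}(\tilde V_i,\tilde V_j)\ge2\ln\frac M{1+d(i,j)}\ge{\rm Cov}(X_{Ni},X_{Nj}).$$
By Slepian's lemma, $\max\tilde V$ is stochastically dominated by $\max X$. Define
$$R_k=\big(\mathbb E[\max\tilde V\mid V]-a_{MN}\big)_++(a_M-\max V)_+ .$$
By (15) and Jensen's inequality, $\mathbb ER_k^4\le C$ uniformly in $k$ and in large $M$.

Restricting the maximum to the $\mathcal N_k$ near-maxima, Sudakov's minoration gives
$$\mathbb E[\max\tilde V\mid V]\ge\max V-k+c\sqrt{k\ln\mathcal N_k}.$$
Since $a_{MN}-a_M\le2\ln N\le Ck$, we conclude that
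$$\ln\mathcal N_k\le C_1(k+R),\qquad R=\sup_{k\ge1}R_k^2/k .$$
Here $\mathbb ER^2\le\sum_kC/k^2$, so $\mathbb ER$ is bounded. For $\beta\ge C_1+1$,
$$\sum_ie^{\beta(V_i-\max V)}\le\sum_{k\ge1}\mathcal N_k\,e^{-\beta(k-1)}\le Ce^{C_1R}.$$
Taking logarithms and expectations proves (a). ∎

**Proof of Lemma 2(b).** On the circle the vector $V$, with its empirical mean removed, is stationary. Hence $V=V'+W$, where the projection $W$ on the frequencies $\pm1$ is independent of $V'$. The covariance of $W$ is $2\lambda_M\cos(\theta_i-\theta_j)$, with
$$\lambda_M=-\frac1M\sum_j\ln\big(\epsilon^2+|1-e^{i\theta_j}|^2\big)\cos\theta_j\ \longrightarrow\ 1 .$$
Both $V$ and $V'$ are of class $b$ for an absolute constant $b$.

Cut the cycle into eight nearly equal arcs. By (15) there is an absolute constant $u_0$ such that, with probability at least $\frac12$, the maximum of $V'$ on every arc is within $u_0$ of $\max V'$. Let $i^*$ maximize $V'$, and let $j^*$ maximize $V'$ on the arc opposite to the one containing $i^*$. Given $V'$, the difference $W_{j^*}-W_{i^*}$ is centred Gaussian, with variance at least $1$ for large $M$. Therefore
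$$\mathbb E\max V\ge\mathbb E\big[V_{i^*}+(V_{j^*}-V_{i^*})_+\big]\ge\mathbb E\max V'+2c_0,\qquad c_0=\tfrac14\mathbb E(g-u_0)_+ .$$

The function $\psi(s)=T\,\mathbb E\ln\sum_ie^{\beta(V_i'+sW_i)}$ is convex, and integration by parts gives $\psi'(1)=\beta\lambda_M\,\mathbb E\langle K^\circ_{12}\rangle$. Applying part (a) to $V'$,
$$\beta\lambda_M\,\mathbb E\langle K^\circ_{12}\rangle\ \ge\ \psi(1)-\psi(0)\ \ge\ 2c_0-C_bT .$$
The right-hand side is at least $c_0$ for large $\beta$. ∎
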